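# Robust Interaction with Re-scaled Questions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To find a user's favorite among $n$ points with $d$ attributes, a system can display two points at a time and learn a linear utility function from the answers, some of which may be wrong. If the points are displayed unchanged, this can take $\Omega(n)$ questions even for $d=3$. The paper *Robust Interaction* suggests shrinking the displayed points by up to 5%, so that a repeated question looks new. We study what this device achieves when the two points are shrunk by different amounts.

For $d\le3$ and a fixed error rate below $1/2$, $O(\log(n/\delta))$ expected questions find the exact top-1 point with probability $1-\delta$. For $d\ge4$, the exact problem still needs $\Omega(n)$ questions, whatever factors are used. More precisely, for $d\ge4$, $n\ge d^2$ and $\varepsilon\le n^{-3}$, reaching regret ratio $\varepsilon$ for an error-free user takes

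$$\Theta\big(\min\{n,\ d\log n+d\log\log(1/\varepsilon)\}\big)$$

expected questions in the worst case. At a fixed positive error rate, our bounds match up to a factor $O(\log d)$, provided also that $d\log\log(1/\varepsilon)\le n$. For $n\ge d^4$ and $\varepsilon\le n^{-d}$, the term $d\log n$ is necessary even with arbitrary artificial points. We bound the number of questions, not the running time.

## 1 INTRODUCTION

A buyer searching a large car database can rarely write down her utility function, but she can say which of two cars she prefers. An interactive system uses such answers to locate her favorite car. Since she sometimes clicks on the wrong one, the system must also tolerate errors.

*Robust Interaction* [1] formalizes this task. For a fixed error rate, its algorithm *Verify-Space* has a stated bound of $O(d\log n\,(conj+\log\log n+\log\frac1\delta))$ questions. Here $conj$ is the cost of an error-free search, which can be as large as $n$. A linear cost cannot be avoided: a construction of Kane, Lovett, Moran and Zhang [13] adapts to give an $\Omega(n)$ lower bound in three dimensions (Appendix A.6).

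However, Section 4.2 of [1] contains a device that goes beyond plain comparisons. To disguise a repeated question, the system may multiply the displayed points by a number between 0.95 and 1. A common factor leaves the correct answer unchanged, as [1] intends. Two different factors ask something new: *would you still prefer this car if each of its scores were 2% lower?* Both options remain within 5% of real cars. We ask how far the results of [1] can be improved with such questions.

**Contributions.** Firstly, we prove a lower bound for re-scaled questions that holds even if the factors are unrestricted. It rules out a sublinear exact algorithm in four dimensions. Secondly, we show that in three dimensions, 5% re-scaling reduces the cost of the exact problem from linear to logarithmic. Thirdly, we give an algorithm for every dimension whose cost is doubly logarithmic in $1/\varepsilon$, where $\varepsilon$ is the regret ratio. It matches the lower bound for error-free users in the range shown in Table 1. Both algorithms tolerate random errors, although a gap of $O(\log d)$ then remains. They assume a fixed rule for exact ties.

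| Questions | Range | Expected number of questions |
|---|---|---|
| Plain (adapted from [13]) | $d\ge3$ | $\Omega(\min\{n,\log\frac1\varepsilon\})$ |
| Re-scaled | $d=3$, $\varepsilon=0$ | $\Theta(\log n)$ |
| Re-scaled | $d\ge4$, $n\ge d^2$, $\varepsilon\le n^{-3}$ | $\Theta(\min\{n,\ d\log n+d\log\log\frac1\varepsilon\})$ |
| Arbitrary pairs | $d\ge4$, $n\ge d^4$, $\varepsilon\le n^{-d}$ | $\Omega(d\log n)$ |

Table 1: Worst-case bounds for error-free users

**Organization.** Section 2 defines the problem and states the lower bounds, and Section 3 discusses earlier work. Sections 4 and 5 treat three dimensions and general dimension. Section 6 concludes. Every proof that is sketched or omitted in the main text is given in full in Appendix A.

## 2 PROBLEM DEFINITION

### 2.1 Terminologies

The input is a set $D\subseteq[0,1]^d$ of at most $n$ points, where $2\le d\le n$. The user has an unknown *utility vector* $u\ge0$ whose coordinates sum to 1. The *utility* of $p$ is $f(p)=u\cdot p$. For another utility vector $u'$, we write $f'(p)=u'\cdot p$.

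A point $p\in D$ is *$\varepsilon$-best*, or has regret ratio at most $\varepsilon$, if $f(p)\ge(1-\varepsilon)\max_{q\in D}f(q)$. The top-1 problem of [1] is the case $\varepsilon=0$. Throughout, $0\le\varepsilon\le1/4$. Logarithms have base 2, and $\log\log(1/0)=\infty$.

### 2.2 Re-scaled Questions and Random Errors

A question $[x\ge y]$ displays two vectors $x$ and $y$. Its correct answer is "yes" exactly when $f(x)\ge f(y)$, so a tie goes to the first vector. For $p,q\in D$, the question $[p\ge q]$ is *plain*, and $[\alpha p\ge\beta q]$ with $\alpha,\beta>0$ is *re-scaled*. Our algorithms use only factors in $[1-\gamma,1]$, where $\gamma=0.05$.

Given everything that happened before, each answer is wrong with probability at most a known *error rate* $\theta<1/2$. An algorithm, possibly randomized, must return an $\varepsilon$-best point with probability at least $1-\delta$ for every $u$, where $0<\delta\le1/4$. Its *cost* on $D$ is its expected number of questions for the worst $u$.

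### 2.3 Lower Bounds

The first two bounds hold for error-free users, and hence for every $\theta$. Their hidden constants are absolute, and $n$ is assumed to exceed an absolute constant.

**Theorem 1.** *Let $d\ge4$, $n\ge d^2$ and $0\le\varepsilon\le n^{-3}$. There is a dataset on which every algorithm that asks re-scaled questions, with any positive factors, has cost $\Omega(\min\{n,\ d\log n+d\log\log(1/\varepsilon)\})$.*

*Proof sketch.* The dataset has a baseline point and $\Omega(d)$ independent blocks. The algorithm must decide whether any block contains a point better than the baseline. In one construction, it must first identify an edge of a polygon in each block, at cost $\Omega(\log n)$.

In a second construction, all utility differences in a block are multiplied by a hidden scale. A discount far above this scale decides the answer by itself. A discount far below it acts like a plain question, and plain questions are nearly useless on this block. Finding the scale costs $\Omega(\log\log(1/\varepsilon))$. □

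For $\varepsilon=0$, padding the four-dimensional dataset with zeros gives $\Omega(n)$ for every $d\ge4$.

**Theorem 2.** *Let $d\ge4$, $n\ge d^4$ and $0\le\varepsilon\le n^{-d}$. There is a dataset on which every algorithm has cost $\Omega(d\log n)$, even if it may display arbitrary vectors.*

*Proof sketch.* A question may now involve all blocks. To test a block, however, its coefficients must essentially spell out that block's hidden edge. A short transcript cannot spell out many independent edges. □

**Theorem 3.** *Fix $\theta\in(0,1/2)$. There is a dataset of $d$ points on which every algorithm that asks re-scaled questions has cost $\Omega(d\log(1/\delta))$.*

## 3 RELATED WORK

With plain questions, Xie, Wong and Lall [15] prove an $\Omega(\log n)$ lower bound. Random and persistent errors are studied in [1, 3]. Kane et al. [13] introduce inference from the comparisons within a random sample. Cohen-Addad et al. [5] adapt it to optimization and obtain $O(k\log k\log n)$ comparisons, where $k$ is the conic dimension. For approximate optimization, their guarantee grows at least linearly in $\log(1/\varepsilon)$ (see also [18]).

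With artificial points, one can search for each weight separately [8, 14], using $O(d\log(d/\varepsilon))$ error-free questions to learn $u$ within distance $\varepsilon$. Hopkins, Kane, Lovett and Mahajan [11] solve exact point location with $O(d\log^2d\,\log(n/\delta))$ arbitrary error-free linear queries. The usual $\Omega(d\log n)$ bound for point location counts outputs, so it does not apply to our problem, which has only $n$ outputs. Theorem 2 is closer to face-counting bounds for membership in a polyhedron [10, 17].

The closest work is by Kane, Lovett and Moran [12], who overcome the lower bound of [13] by re-weighting. They locate a point with $O(d^3\log d\log n)$ expected queries, each an arbitrary linear combination of two input hyperplanes. For top-1 search, the hyperplanes are differences of data points, so such a query mixes up to four points. Theorem 1 shows that re-weighting two *points* is fundamentally weaker.

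Our proofs use several known ideas: sampling and pruning [4, 5, 13], maximum-volume bases [2], searches weighted by the number of hypotheses [7, 9], backtracking under noise [6], and re-weighting points to survive failed iterations [11]. The exponentially scaled points in Appendix A.3 adapt [13]. What we add is the hidden-scale lower bound, its combination across blocks, and certificates that use only 5% re-scaling (Lemmas 1, 5 and 6).

One statement in [1] needs correction. Its Theorem 1 asserts, for fixed $\theta>0$, a lower bound of $\Omega(\log n\cdot\log(\log n/\delta))$ in every dimension. For $d=2$, comparisons of consecutive hull vertices form a monotone list, so noisy binary search [6] already costs $O(\log(n/\delta))$. That bound and the optimality claim for *2RI* therefore fail in the plane. We use neither.

## 4 THREE-DIMENSIONAL ALGORITHM

Sections 4.1–4.3 develop an algorithm, *Sieve*, that applies in every dimension. Section 4.4 chooses its questions for $d=3$.

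### 4.1 Preliminaries

For each ordered pair $a,q\in D$, fix a finite set of *thresholds* $G(a,q)\subseteq[1-\gamma,1]$ that contains

$$G_0=\{1-i\gamma/d:\ 0\le i\le d\}.$$

Let $M$ bound the sizes of these sets. *Sieve* asks only the questions $[q\ge ta]$ with $t\in G(a,q)$.

The *profile* of a sequence $R$ of points, under a utility vector, has three parts.

1. The *order* of the entries by decreasing utility, with ties broken by position in $R$.
2. The *leaders* $a_0,a_1,\dots$, found by scanning this order. The first entry is $a_0$. A later entry $q$ becomes a leader if $f(q)<(1-\gamma)f(a)$, where $a$ is the latest leader. Otherwise $q$ is a *follower* of $a$.
3. The *reading* of each follower $q$ of $a$, which is the largest $t\in G(a,q)$ with $f(q)\ge tf(a)$.

Let $t^+$ be the next threshold above a reading $t$, with $t^+=1$ if $t=1$. Every $u'$ with the same profile satisfies

$$t\,f'(a)\le f'(q)\le t^+f'(a).\tag{1}$$

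A profile *prunes* a point $p$ if $(1-\varepsilon)f'(p)\le f'(a_0)$ for every $u'$ with that profile. An entry of $R$ is *redundant* if it is pruned by the user's profile of $R$ with that entry deleted. Followers of $a_0$ are *near*, and all other entries are *far*. Deleting a follower changes neither the leaders nor the other readings.

Every finite family of vectors in $\mathbb R^d$ contains a *spanner* [2]: at most $d$ members that express every member with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximum volume, and apply Cramer's rule.

**Lemma 1.** *In every sequence, all but $O(d)$ far entries are redundant, even for $\varepsilon=0$.*

*Proof.* Let $K=\lceil\gamma^{-1}\ln(d/\gamma)\rceil$. To each follower $q$ of $a_c$ with $1\le c<K$ and reading $t$, assign $z=q-ta_c$. If $a_K$ exists, assign $z=q$ to each entry $q$ after it. Take a spanner of these vectors. Keep its entries and the leaders $a_0,\dots,a_K$ that exist. This keeps at most $d+K+1=O(d)$ entries.

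Delete any other far entry $q$, and let $u'$ have the resulting profile. The kept leaders are unchanged, so $f'(a_c)\le(1-\gamma)^cf'(a_0)$ for $c\le K$. By (1) and the choice of $K$, each spanner vector satisfies $0\le u'\cdot z\le(\gamma/d)f'(a_0)$. The vector of the deleted entry therefore satisfies $u'\cdot z\le\gamma f'(a_0)$.

If $q$ comes after $a_K$, this says $f'(q)\le\gamma f'(a_0)$. Otherwise $f'(q)\le f'(a_c)+\gamma f'(a_0)\le f'(a_0)$, because $c\ge1$. □

### 4.2 Locating Subroutine

Put $\kappa=(1-2\theta)^{-2}$. To *check* a question, we take the majority of $O(\kappa)$ repetitions, as in [1], so that the result is wrong with probability at most $1/12$.

A list of $m$ questions is *monotone with cut $i$* if exactly its first $i$ questions have correct answer "yes".

**Lemma 2.** *There is a subroutine, Locate, that takes a monotone list, nonnegative weights $w_0,\dots,w_m$ of sum at most 1, and $\rho\in(0,1/2]$. It returns the cut $i$ with probability at least $1-\rho$, using $O(\kappa(\log(1/w_i)+\log(1/\rho)))$ expected questions. It never fails if $\theta=0$.*

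To make successive calls cheap, we let them share their weights. The *type* of a utility vector is its list of correct answers to the at most $n^2M$ allowed questions. Homogeneous halfspaces have VC dimension $d$, so by Sauer's lemma the set $H$ of types has size at most $(n^2M+1)^d$.

To *boost* a distribution $w$ on a set $A$ means to replace it by $\frac12w+\frac12w(\cdot\mid A)$, or to do nothing if $w(A)=0$. Every element keeps at least half its weight. The weight of each element of $A$ is multiplied by at least $1/(2w(A))$.

We maintain a distribution $w$ on $H$, initially uniform. A *weighted call* runs *Locate* with $w_i=w(H_i)$, where $H_i$ is the set of types for which the list is monotone with cut $i$. It then boosts $w$ on the set $H_i$ of the returned cut.

**Lemma 3.** *An adaptive sequence of $N$ weighted calls, on lists that are monotone for the user, asks $O(\kappa(d\log(nM)+\mathbb E[N]\log(1/\rho)))$ expected questions.*

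*Proof.* Let $I_j=\log(1/w(H_i))$ for the true cut $i$ of call $j$. The logarithm of the weight of the user's type starts at $-\log|H|$ and never exceeds 0. It changes by at least $-1$ in every call, and by at least $I_j-1$ in a correct call. So the sum of $I_j$ over the correct calls is at most $\log|H|+N$.

Each $I_j$ is fixed before its call, which is correct with probability at least $1/2$. Hence $\mathbb E\sum_jI_j\le2(\log|H|+\mathbb E[N])$. Now apply Lemma 2. □

### 4.3 Sieve

A profile of $s$ entries takes at most $2s$ calls. We first sort by insertion, with one call per entry. We then scan the order. For an entry $q$ and the latest leader $a$, we locate the cut of the questions $[q\ge ta]$, listed by increasing $t\in G(a,q)$. Cut 0 makes $q$ a leader, and any other cut gives its reading.

**Error-free users.** Start with all points as candidates. Draw $s$ independent uniform candidates, and compute their profile by weighted calls with $\rho=1/2$. Record $a_0$ and remove the pruned candidates. Repeat until none remains, and return the best recorded point.

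**Users who make errors.** Start with the uniform distribution $\pi$ on $D$, and perform $T$ iterations of two steps.

- **Step 1 (Measuring).** Draw $s$ independent points from $\pi$ and compute their profile with $\rho=1/(128s)$. The scan uses weighted calls. Sorting uses *Locate* with uniform weights and a budget of $O(\kappa s\log s)$ questions. If the budget runs out, take an arbitrary order.
- **Step 2 (Re-weighting).** Record $a_0$, and boost $\pi$ on the points that the reported profile does not prune.

Finally, pick a uniformly random record $c$. Check $[c\ge a]$ for $\lceil18\ln(16/\delta)\rceil$ independent uniform records $a$. Return $c$ if at least half of the results are "yes", and otherwise pick again.

**Lemma 4.** *Suppose that, for every user, every sequence has at most $k$ entries that are not redundant, where $k\ge2$. For suitable $s$ and $T$, the following hold.*

*(a) If $\theta=0$, Sieve always returns an $\varepsilon$-best point, at cost $O(k\log n+d\log(nM))$.*

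*(b) For any $\theta<1/2$, it does so with probability at least $1-\delta$, at cost $O(\kappa(k\log k\,\log(n/\delta)+d\log(nM)))$.*

*Proof sketch.* By symmetry, a sample leaves an expected fraction at most $k/(s+1)$ of the weight unpruned. Without errors, the number of candidates halves in expectation. With errors, the top-1 point gains a large factor in weight whenever a successful iteration records a point that is not $\varepsilon$-best. Thus most records are $\varepsilon$-best. □

### 4.4 Thresholds in Three Dimensions

By Lemma 1, it remains to handle near entries. We may assume $0\notin D$, since the origin is never better than another point.

For linearly independent $a,b\in D$, fix a basis $a,b,e$ of $\mathbb R^3$. For each $p=\lambda a+\mu b+\nu e$ in $D$, define

$$\varphi_p(X,Y)=\big((1-\lambda)X-\mu Y\big)/|\nu|,$$

omitting the division if $\nu=0$. Then

$$f'(p)\le f'(a)\iff \operatorname{sgn}(\nu)\,(u'\cdot e)\le\varphi_p\big(f'(a),f'(b)\big).\tag{2}$$

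Let $G(a,b)$ consist of $G_0$ and all $t\in[1-\gamma,1]$ at which two distinct functions $\varphi_p(1,\cdot)$ agree. For dependent $a,b$, let $G(a,b)=G_0$. Thus $M=O(n^2)$.

**Lemma 5.** *With these thresholds and $\varepsilon=0$, all but at most four near entries of any sequence are redundant.*

*Proof.* If all near entries are multiples of $a_0$, keep the largest multiple. Its position after $a_0$ prunes the others.

Otherwise, keep a near entry $b$ independent of $a_0$, and let $t$ be its reading. By (1), the pair $(f'(a_0),f'(b))$ lies in the cone $X\ge0$, $tX\le Y\le t^+X$. No two functions $\varphi_p(1,\cdot)$ cross strictly between $t$ and $t^+$, so the $\varphi_p$ are totally ordered on this cone.

Divide the near entries into three classes by $\operatorname{sgn}(\nu)$. From each nonempty class, keep an entry with the smallest $\varphi_p$. After any other near entry is deleted, the profile still implies both sides of (2) for the kept entry of its class. It therefore implies them for the deleted entry. □

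**Theorem 4.** *For $d\le3$, Sieve returns an exact top-1 point with probability at least $1-\delta$, at cost $O((1-2\theta)^{-2}\log(n/\delta))$. For $\theta=0$, it is always correct and has cost $O(\log n)$.*

*Proof.* Add a zero attribute if $d=2$. Lemmas 1 and 5 give $k=O(1)$ in Lemma 4. □

These bounds are optimal for fixed $\theta$. The term $\log(1/\delta)$ follows from Theorem 3. For the term $\log n$, take $n$ points on a circular arc, each uniquely best for some user. An algorithm of cost $Q$, stopped after $8Q$ questions, succeeds with probability at least $5/8$. For fixed coins it has at most $2^{8Q}$ outputs, so $2^{8Q}\ge5n/8$.

## 5 MULTI-DIMENSIONAL ALGORITHM

By Theorem 1, Theorem 4 cannot extend to $d=4$. We instead measure how far each near entry falls short of $a_0$, with a *relative* error of about $1/d$. This needs few thresholds even when the shortfall is tiny.

### 5.1 Geometric Thresholds

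Let $\varepsilon>0$. For every pair of points, use

$$G=G_0\cup\Big(\big\{1-\tfrac{\varepsilon}{d}(1+\tfrac1d)^j:\ j=0,1,2,\dots\big\}\cap[1-\gamma,1]\Big).$$

Then $M=O(d\log(d/\varepsilon))$, and

$$t^+-t\le\max\{1-t,\varepsilon\}/d\qquad\text{for all }t\in G.\tag{3}$$

Indeed, if $1-t^+<\varepsilon/d$, then $1-t\le\varepsilon/d$. Otherwise $1-t\le(1+1/d)(1-t^+)$.

**Lemma 6.** *With these thresholds, all but at most $d$ near entries of any sequence are redundant.*

*Proof.* To each near entry $q$ with reading $t$, assign

$$z=\frac{q-ta_0}{\max\{1-t,\varepsilon\}}.$$

Keep the entries of a spanner of these vectors. Delete another near entry $q$, with reading $t$, and let $u'$ have the resulting profile. By (1) and (3), each spanner vector satisfies $0\le u'\cdot z\le f'(a_0)/d$. The vector of the deleted entry therefore satisfies $u'\cdot z\le f'(a_0)$. Hence

$$f'(q)\le\big(t+\max\{1-t,\varepsilon\}\big)f'(a_0)\le(1+\varepsilon)f'(a_0),$$

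which implies $(1-\varepsilon)f'(q)\le f'(a_0)$. □

### 5.2 Number of Questions

**Theorem 5.** *Let $0<\varepsilon\le1/4$. Using only factors in $[0.95,1]$, Sieve has the following guarantees on every dataset.*

*(a) For $\theta=0$, it always returns an $\varepsilon$-best point, at cost $O(d\log n+d\log\log(1/\varepsilon))$.*

*(b) For any $\theta<1/2$, it returns an $\varepsilon$-best point with probability at least $1-\delta$, at cost*

$$O\!\left(\frac{d\log d\,\log(n/\delta)+d\log\log(1/\varepsilon)}{(1-2\theta)^2}\right).$$

*Proof.* Lemmas 1 and 6 give $k=O(d)$ in Lemma 4. Since $d\le n$, we have $\log(nM)=O(\log n+\log\log(1/\varepsilon))$. □

**Corollary 1.** *Let $d\ge4$, $n\ge d^2$ and $0\le\varepsilon\le n^{-3}$. For error-free users, the optimal worst-case cost with re-scaled questions is*

$$\Theta\big(\min\{n,\ d\log n+d\log\log(1/\varepsilon)\}\big),$$

*whether the factors are unrestricted or lie in $[0.95,1]$. If $\theta\in(0,1/2)$ is fixed and $d\log\log(1/\varepsilon)\le n$, then Theorem 5(b) is optimal up to a factor $O(\log d)$.*

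*Proof.* Combine Theorems 1, 3 and 5 with the linear scan, which asks $n-1$ questions. □

By Theorem 2, if $d\ge4$, $n\ge d^4$ and $2^{-n}\le\varepsilon\le n^{-d}$, then arbitrary artificial points save at most a constant factor in the worst case for error-free users.

**Corollary 2.** *Suppose that, for a known $b\ge1$, all attribute values are multiples of $2^{-b}$ and $u$ is proportional to a vector of integers at most $2^b$. For $\theta=0$, Sieve finds an exact top-1 point at cost $O(d\log(nb))$.*

*Proof.* Distinct utilities differ by at least $1/(d4^b)$, and all utilities are at most 1. Take $\varepsilon=1/(2d4^b)$. □

## 6 CONCLUSION

The re-scaling that [1] proposes for disguising questions becomes much more powerful when the two factors differ. It makes exact search logarithmic in three dimensions. From four dimensions on, it leaves a doubly logarithmic dependence on the accuracy, which no choice of factors removes.

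We do not know whether the factor $\log d$ in Theorem 5(b) is necessary. We report no experiments: *Sieve* has large constants and stores one weight per type, of which there may be exponentially many in $d$. As in [1], the error bound $\theta$ is assumed to hold however close the two displayed utilities are. Removing these limitations is left for future work.

## A RELATED PROOFS

### A.1 Combining Blocks

A *gadget with margin $\mu>0$* consists of vectors $x_1,\dots,x_m$ and a random pair $(v,v^+)$, all in the unit ball of $\mathbb R^3$, such that always

$$\max_jv\cdot x_j\le-\mu\qquad\text{and}\qquad\max_jv^+\cdot x_j\ge\mu.$$

Let $h=\lfloor(d-1)/3\rfloor\ge d/6$. Place a copy of the vectors $x_j$ in each of $h$ disjoint coordinate triples of $\mathbb R^{d-1}$, called *blocks*, and add the zero vector. Let $E$ be a linear isometry from $\mathbb R^{d-1}$ onto the hyperplane orthogonal to $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. The dataset consists of the $hm+1$ points

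$$p(x)=(\mathbf 1+Ex)/2\in[0,1]^d.$$

We call $p(0)$ the *baseline*. Given $v_1,\dots,v_h$ in the unit ball, let $\bar v$ be their concatenation, padded with zeros, and put $u=(\mathbf 1+E\bar v/d)/d$. This is a utility vector. For $x$ in block $J$,

$$f(p(x))=\tfrac12\big(1+v_J\cdot x/d^2\big).\tag{4}$$

Normalizing each attribute to have maximum 1, as in [1], and adjusting $u$ accordingly changes no answer and no utility ratio.

Draw independent pairs $(v_J,v_J^+)$. The *null user* has $v_J$ in every block. *User $J$* is obtained by replacing $v_J$ with $v_J^+$. Assume that

$$\varepsilon<\mu/(2d^2).\tag{5}$$

By (4), the baseline is the only $\varepsilon$-best point for the null user, and it is not $\varepsilon$-best for user $J$. So it is returned with probability at least $3/4$ in the first case and at most $1/4$ in the second.

A question *separates $J$* if these two users answer it differently. Running the algorithm on both users with the same coins gives

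$$\Pr[\text{the null run contains a question that separates }J]\ge1/2.\tag{6}$$

Call a re-scaled question a *$J$-question* if it displays a point of block $J$. No other re-scaled question can separate $J$. Fix the coins and all other blocks. Each $J$-question is then determined by the answers to the earlier $J$-questions. Hence **the first $r$ $J$-questions come from a fixed set of fewer than $2^r$ questions.**

Call the gadget *$r$-hard* if, after any such fixing, the first $r$ $J$-questions of the null run include one that separates $J$ with probability at most $1/4$.

**Lemma 7.** *An $r$-hard gadget that satisfies (5) forces cost at least $hr/8$.*

*Proof.* By (6), for each $J$ the null run has more than $r$ $J$-questions with probability at least $1/4$. A question is a $J$-question for at most two blocks. Sum over $J$. □

### A.2 The Polygon Gadget

Let $m\ge2$, $0<\tau\le1/8$ and $c_j=j/m$. Put $x_j=(2c_j,-1,-c_j^2)/3$. Choose $i$ uniformly from $\{1,\dots,m\}$, and then $y$ uniformly from $[c_i-\frac1{2m},c_i+\frac1{2m}]$. Both $v$ and $v^+$ have the form $(y,z,1)/3$, with

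$$z=2yc_i-c_i^2+\tau\ \text{ for }v,\qquad z=2yc_i-c_i^2-\tau\ \text{ for }v^+.$$

All these vectors lie in the unit ball, since $|y|\le5/4$ and $|z|\le2$. The inner product with $x_j$ is $(y^2-(y-c_j)^2-z)/9$, which is largest at $j=i$. So the margin is $\mu=\tau/9$.

With the other blocks fixed, any question, even one on arbitrary vectors, asks whether $Ay+Bz+C\ge0$. Only $C$ depends on the other blocks. We say that the question *names* $j$ if $B\ne0$ and $|A/B+2c_j|<1/m$. It names at most one index in the block.

**Lemma 8.** *A fixed question separates the block without naming $i$ with probability at most $2\tau m^2$.*

*Proof.* Separation requires $B\ne0$ and $|(A/B+2c_i)y+C/B-c_i^2|\le\tau$. If $i$ is not named, this confines $y$ to an interval of length at most $2\tau m$. Given $i$, the density of $y$ is $m$. □

### A.3 The Hidden-Scale Gadget

For an integer $r\ge1$, set

$$m=16r,\qquad N=2^{r+3},\qquad\Gamma=2m^28^m,\qquad\Lambda=16\Gamma.$$

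For $1\le i,j\le m$, define

$$x_j=8^j(1,j,j^2)/\Gamma,\qquad V_0=(-1,0,0),\qquad V_i=(1-2i^2,\,4i,\,-2).$$

Choose $i\in\{1,\dots,m\}$ and $\ell\in\{1,\dots,N\}$ independently and uniformly. Put

$$v=\frac{\Lambda^{-\ell}V_0}{5m^2},\qquad v^+=\frac{\Lambda^{-\ell}V_i}{5m^2}.$$

The vectors $x_j$, $v$ and $v^+$ lie in the unit ball. By (4), point $j$ of the block has utility $(1+\sigma_\ell\,g(j))/2$, where $\sigma_\ell=\Lambda^{-\ell}/(5m^2\Gamma d^2)$. Under $v$ and $v^+$ respectively, the function $g$ is

$$g_0(j)=-8^j\qquad\text{and}\qquad g_i(j)=8^j\big(1-2(j-i)^2\big).$$

Since $g_i(i)=8^i$, the gadget has margin $\mu=\Lambda^{-N}/(5m^2\Gamma)$. Thus $\log(1/\mu)=O(r2^r)$.

On the indices $j\ne i$, both $g_0$ and $g_i$ take negative integer values of magnitude at most $\Gamma$. Both are also strictly decreasing there. For $g_i$, this holds because $2(j-i)^2-1$ falls by a factor of at most 7 from one such index to the next, while $8^j$ grows by a factor of at least 8.

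**Lemma 9.** *This gadget is $r$-hard.*

*Proof.* Fix the coins and the other blocks, and consider a $J$-question that does not display point $i$. If it displays the same point twice, its answer depends only on the factors. If it displays points $j\ne j'$ of the block, with factors $\alpha$ and $\beta$, it asks whether

$$\sigma_\ell\big(g(j)-g(j')\big)\ge(\beta/\alpha-1)\big(1+\sigma_\ell\,g(j')\big).$$

If it displays only one point $j$ of the block, it asks whether $\pm\sigma_\ell\,g(j)\ge c$ for a constant $c$.

In both of the latter cases, the question has the form $\sigma_\ell\Delta\ge c\,\xi$. Here $c$ does not depend on $i$ or $\ell$. Under both $v$ and $v^+$, we have $\xi\in[\frac12,\frac32]$ and $1\le|\Delta|\le2\Gamma$, and $\Delta$ has the same sign under both.

If $|c|<\sigma_\ell/2$, the sign of $\Delta$ determines the answer. If $|c|>4\Gamma\sigma_\ell$, the sign of $c$ does. So the question can separate $J$ only if

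$$\sigma_\ell/2\le|c|\le4\Gamma\sigma_\ell.$$

Since $\Lambda>8\Gamma$, this holds for at most one $\ell$. There are fewer than $2^r$ possible questions, so the random $\ell$ meets this condition for one of them with probability at most $2^r/N=1/8$.

Finally, the null run is independent of $i$. Its first $r$ $J$-questions therefore display point $i$ with probability at most $2r/m=1/8$. The two probabilities sum to at most $1/4$. □

### A.4 Proof of Theorem 1

First use the polygon gadget with $m=\lfloor\sqrt n\rfloor$ and $\tau=m^{-3}$. There are $hm+1\le n$ points. Condition (5) holds for large $n$, since $\mu/(2d^2)\ge n^{-5/2}/18$.

By Lemma 8, a fixed question separates a block with probability at most $1/m+2\tau m^2=3/m$. The gadget is thus $r$-hard for $r=\lfloor\log(m/12)\rfloor$. Lemma 7 gives cost $\Omega(d\log n)$.

Next use the hidden-scale gadget with

$$r=\Big\lfloor\min\Big\{\tfrac12\log\log\tfrac1\varepsilon,\ \tfrac{n-1}{16h}\Big\}\Big\rfloor.$$

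For large $n$ we have $r\ge1$, and there are at most $n$ points. Condition (5) is trivial if $\varepsilon=0$. Otherwise, $\log(1/\mu)=O(r2^r)$ is at most $\frac12\log(1/\varepsilon)$ for large $n$. Since $d^2\le n\le\varepsilon^{-1/3}$, we get $\mu/(2d^2)\ge\varepsilon^{5/6}/2>\varepsilon$. Lemmas 7 and 9 give cost $\Omega(\min\{n,\ d\log\log(1/\varepsilon)\})$.

The dataset with the larger of the two bounds proves the theorem. □

### A.5 Proofs of Theorems 2 and 3

**Theorem 2.** Use the polygon gadget with

$$m=\lfloor(n-1)/h\rfloor,\qquad r=\lfloor(h/16)\log m\rfloor,\qquad\tau=2^{-r}/(32m^2).$$

We have $m\ge n^{3/4}\ge h^3$. For large $n$, this gives $m\ge2^{64}$ and $4\le r\le\sqrt m$. Condition (5) holds because $\mu/(2d^2)\ge n^{-d/48-5/2}/576>n^{-d}$.

Suppose that the cost is at most $r/16$. Then the null run exceeds $r$ questions with probability at most $1/16$. For fixed coins, the first $r$ questions come from a tree with fewer than $2^r$ questions and at most $2^r$ paths. Let $i_J$ be the hidden index of block $J$. By Lemma 8, some question in the tree separates $J$ without naming $i_J$ with probability at most $1/16$.

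Inequality (6) holds for arbitrary questions. So, with probability at least $3/8$, one of the first $r$ questions of the null run names $i_J$. The expected fraction of blocks whose index is named is therefore at least $3/8$. This fraction is then at least $1/4$ with probability at least $1/6$.

On the other hand, a fixed path names at most $r$ indices in each block, and the $i_J$ are independent and uniform. A union bound over paths and sets of blocks bounds the same probability by

$$2^r\,2^h\,(r/m)^{h/4}\le\big(2m^{-1/16}\big)^h\le1/8.$$

This is a contradiction, so the cost exceeds $r/16=\Omega(d\log n)$. □

**Theorem 3.** Let $D$ consist of the unit vectors $e_1,\dots,e_d$, and let errors be independent with probability exactly $\theta$. Let $u$ be proportional to $(2,1,\dots,1)$. For $j\ge2$, obtain $u_j$ by raising the $j$-th entry to 4 before normalizing. The point $e_1$ is returned with probability at least $1-\delta$ under $u$, and at most $\delta$ under $u_j$.

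Only questions that display $e_j$ can have different correct answers under $u$ and $u_j$. Let $N_j$ count these questions. Let $L(x)=(1-2x)\ln\frac{1-x}{x}$ be the relative entropy between coins of bias $x$ and $1-x$. The chain rule and data processing give $\mathbb E_u[N_j]\,L(\theta)\ge L(\delta)$. Each question displays at most two points, so the cost is at least $(d-1)L(\delta)/(2L(\theta))$. □

### A.6 Plain Questions in Three Dimensions

For completeness, we adapt [13] to obtain the first row of Table 1. Take $y_0=0$ and $y_j=8^j(-1,j,-j^2)$ for $1\le j\le m$. Map each $y$ to $(\mathbf 1+y/(m^28^m))/2\in[0,1]^3$. Consider users proportional to $U_0=(1,0,0)$ and $U_i=(2i^2-1,4i,2)$. For $j\ge1$, we have $U_i\cdot y_j=g_i(j)$, as in Appendix A.3.

If $\varepsilon\le2^{-Cm}$ for a suitable constant $C$, then point $i$ is the only $\varepsilon$-best point for user $i$, for each $0\le i\le m$. Users 0 and $i$ agree on every plain question that avoids point $i$. So the run for user 0 must display each point $i\ge1$ with probability at least $1/2$, and the cost is at least $m/4$. Taking $m$ as large as possible gives $\Omega(\min\{n,\log(1/\varepsilon)\})$. For $d>3$, pad with zeros. □

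### A.7 Proof of Lemma 2

We use the backtracking walk of [6], with paths whose lengths depend on the leaf depth, as in [16].

For any positive probabilities $P_i$, there is an ordered binary tree in which leaf $i$ has depth at most $\log(1/P_i)+2$ [9]. Take $P_i$ proportional to $w_i+1/(m+1)$. Then leaf $i$ has depth $b_i\le\log(1/w_i)+3$. Label each node with the interval of leaves below it. Below leaf $i$, attach a path of $b_i+\lambda$ further nodes labeled $\{i\}$, where $\lambda=\lceil\log(1/\rho)\rceil$.

Start at the root. In each step, use at most two checks to test whether the cut lies in the current label. If it does not, move to the parent. If it does, move to the child that contains it, using at most one more check. On reaching the end of an attached path, return its label.

Let $i$ be the true cut and $X$ the distance to the end of its path. Initially $X=X_0=2b_i+\lambda$. Given the past, each step decreases $X$ by 1 with probability at least $2/3$, and otherwise increases it by 1. So the expected number of steps is at most $3X_0$, and $2^X$ is a supermartingale.

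Suppose that the walk returns $j\ne i$, and let $c\le b_j$ be the depth of the lowest common ancestor of leaves $i$ and $j$. At that moment,

$$X=(X_0-c)+(2b_j+\lambda-c)\ge X_0+\lambda.$$

By the maximal inequality for nonnegative supermartingales, this has probability at most $2^{-\lambda}\le\rho$. If $\theta=0$, every step decreases $X$. □

### A.8 Proof of Lemma 4

Let $V$ be the set of points not pruned by the true profile of $s$ independent samples from a distribution $\pi$. In a sequence of $s+1$ independent samples, each entry fails to be redundant with probability $\mathbb E[\pi(V)]$. At most $k$ entries fail, so

$$\mathbb E[\pi(V)]\le k/(s+1).\tag{7}$$

Fix a top-1 point $p^*$. If a true profile prunes $p^*$, then its first leader is $\varepsilon$-best.

**(a)** Take $s=2k$. By (7), the expected number of candidates after $j$ iterations is at most $n2^{-j}$. So there are $O(\log n)$ iterations and $O(k\log n)$ calls in expectation. Lemma 3 bounds their cost, and choosing the best record takes at most one more question per iteration. Some iteration prunes $p^*$, so the output is $\varepsilon$-best.

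**(b)** Take $s=2^{21}k$ and $T=\lceil\max\{\log n,\,128\ln(2/\delta)\}\rceil$.

*One iteration.* Up to and including the first wrong call, the lists used in sorting are monotone. By Lemma 2, these calls ask $O(\kappa s\log s)$ expected questions. Set the sorting budget to 64 times this bound. By Markov's inequality, the reported profile is wrong with probability at most $1/64+2s\rho=1/32$.

Call an iteration *clean* if it reports the true profile and $\pi(V)\le2^{-16}$. By (7), each iteration is clean with probability at least $15/16$, given the past. By the Azuma–Hoeffding inequality, at most $T/8$ iterations are not clean, except with probability $e^{-T/128}\le\delta/2$.

*Most records are $\varepsilon$-best.* Let $B$ count the clean iterations whose record is not $\varepsilon$-best. In each of them $p^*\in V$, so $\log\pi(p^*)$ rises by at least 15. In any other iteration it falls by at most 1. It starts at $-\log n$ or above and never exceeds 0. Hence $16B\le T+\log n\le2T$. With probability at least $1-\delta/2$, at least $3T/4$ records are therefore $\varepsilon$-best.

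*Final selection.* Suppose that $c$ is among the best $\lceil T/4\rceil$ records. Each of its checks then says "yes" with probability at least $3/4-1/12=2/3$, so $c$ is rejected with probability at most $\delta/16$. Each pick is thus accepted with probability at least $1/8$, whatever the records are, and there are at most 8 picks in expectation.

Now suppose that at least $3T/4$ records are $\varepsilon$-best and $c$ is not. Each check says "yes" with probability at most $1/4+1/12=1/3$, so $c$ is accepted with probability at most $\delta/16$. Over all picks, this contributes at most $\delta/2$. The total failure probability is at most $\delta$.

*Cost.* Sorting asks $O(\kappa Ts\log s)$ questions in total. The lists used in the scan are monotone even if the order is wrong, because utilities are nonnegative. Lemma 3 therefore bounds their cost by $O(\kappa(d\log(nM)+Ts\log s))$. The final selection costs $O(\kappa\log(1/\delta))$. Summing these terms proves the lemma. □
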